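\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Second-Moment Proof of the Convergence Rate in
Multi-transport Distributional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Chen, Li, Bai and Lin (2026) on the regression
of a response distribution on several predictor distributions. Using entropy
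methods, they show that an $e_n$-approximate least-squares estimator has
prediction error $\OP(e_n^{1/2}+n^{-1/3})$. We give a short, self-contained
proof under the same hypotheses. Its tools are orthogonal projection, the
variance of a sample mean and Markov's inequality. The proof yields the stronger
bound $\OP(e_n^{1/2}+n^{-1/2})$, in which the term $n^{-1/2}$ cannot be improved.
\end{abstract}

\section{Introduction}

Many statistical studies record a whole probability distribution for each unit,
such as the distribution of age at death in each country; see
\citet{petersen2022} for a survey. Regression for such data can be formulated
through optimal transport. \citet{gp2022a} model the response as a noisy image of
one predictor under an unknown increasing map. \citet{chen2026} allow several
predictors, each with its own map, and combine the images by a weighted
Fr\'echet mean.

The unknown maps range over an infinite-dimensional class, and the existing
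analyses handle this with empirical process theory. \citet{gp2022a} obtain the
rate $n^{-1/3}$ from three results in \citet{vw1996}: the bracketing entropy
bound for monotone functions, a maximal inequality proved by chaining, and the
rate theorem for M-estimators, proved by peeling. The main theorem of
\citet[Theorem~2]{chen2026} gives the rate $e_n^{1/2}+n^{-1/3}$ for several
predictors, where $e_n$ is the optimization error. As described in their
Section~4, its proof rests on a local empirical process bound, with a continuity
assumption serving to control local entropy.

We use that assumption differently. The parameter space is convex, so the
assumption extends to a Hilbert space, on which the model is a linear regression
with bounded design operators. The noise then enters through a single sample mean
in that space. Monotonicity is needed only to compare the empirical and
population norms, and one approximation by step functions suffices for this.
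The resulting proof has three features.
\begin{enumerate}
\item \emph{Simplicity.} Its stochastic part consists of two variance bounds.
There is no entropy estimate, symmetrization, chaining, peeling or exponential
inequality, and no lemma of \citet{chen2026} is used.
\item \emph{Sharpness.} It improves $n^{-1/3}$ to the optimal order $n^{-1/2}$
without any further hypothesis.
\item \emph{Explicitness.} It gives a finite-sample inequality with numerical
constants.
\end{enumerate}

The individual devices are known. Analyzing least squares through
Hilbert-space-valued averages is familiar from kernel regression
\citep{caponnetto2007,smale2007}. \citet{milz2021} bounds the error of a
constrained empirical minimizer by the norm of an averaged gradient, assuming that
every individual loss is strongly convex. That assumption is unavailable here. In
its place we use a mean-square bound for a Gram matrix on an approximating
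subspace, as in series estimation \citep{newey1997}; see also \citet{cohen2013}.
Our contribution is to show that the hypotheses of \citet{chen2026} already allow
these devices to be combined.

Section~\ref{sec:pre} collects background and Section~\ref{sec:model} recalls the
model and the estimator. Section~\ref{sec:theory} states the results. Complete
proofs follow in the Supplementary Material at the end of the article.

\section{Preliminaries}\label{sec:pre}

\subsection{Optimal Transport and Fr\'echet Means}

Let $\cS=[s_0,s_1]$ and $L=s_1-s_0$. For a probability measure $\mu$ on $\cS$, the
quantile function $F_\mu^{-1}$ pushes Lebesgue measure on $(0,1)$ forward to
$\mu$. The Wasserstein distance is
$d_{\mathcal W}(\mu,\nu)=\norm{F_\mu^{-1}-F_\nu^{-1}}_{L^2}$, where the subscript
$L^2$ refers to $L^2(0,1)$. If $T$ is nondecreasing, the push-forward $T\#\mu$ has
quantile function $T\circ F_\mu^{-1}$ almost everywhere. The Fr\'echet mean of
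$\mu_0,\dots,\mu_p$ with probability weights $\alpha_j$ minimizes
$\sum_j\alpha_jd_{\mathcal W}^2(\cdot,\mu_j)$. Its quantile function is
$\sum_j\alpha_jF_{\mu_j}^{-1}$, since this is the minimizer over $L^2(0,1)$ and is
itself a quantile function.

\subsection{Notation}

We write $\Delta^p$ for the set of probability vectors
$(\alpha_0,\dots,\alpha_p)$, $\E\xi$ for the mean measure $B\mapsto\E\{\xi(B)\}$
of a random measure $\xi$, and $A^\top$ for the adjoint of an operator $A$.

\section{Methodology}\label{sec:model}

The setting is that of \citet{chen2026}. The predictors
$\bxi=(\xi_1,\dots,\xi_p)$ and the response $\eta$ are random probability
measures on $\cS$ with joint law $P$, and $\xi_0$ is a fixed reference
distribution. All these measures are absolutely continuous. Let $\cT$ be the class
of increasing maps $\cS\to\cS$ that fix both endpoints, and put
\[
\Theta=\{(\alpha_0T_0,\dots,\alpha_pT_p):\bm\alpha\in\Delta^p,\ T_j\in\cT\}.
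\]
Our arguments apply whether ``increasing'' is read weakly or strictly, and whether
or not the maps are required to be continuous. For a tuple
$\bm f=(f_0,\dots,f_p)$ of bounded Borel functions on $\cS$, define
\[
A_{\bxi}\bm f=\sum_{j=0}^p f_j\circ F_{\xi_j}^{-1}\in L^2(0,1).
\]
For $\bth\in\Theta$, the regression operator $\Gamma_{\bth}(\bxi)$ is the
Fr\'echet mean of the measures $T_j\#\xi_j$ with weights $\alpha_j$. Its quantile
function is therefore $A_{\bxi}\bth$.

The model is $\eta=T_\varepsilon\#\Gamma_{\bth^*}(\bxi)$, where $\bth^*\in\Theta$
and $T_\varepsilon$ is a random increasing map with
$\E\{T_\varepsilon(x)\mid\bxi\}=x$ for all $x\in\cS$. Thus
$F_\eta^{-1}=T_\varepsilon\circ(A_{\bxi}\bth^*)$. Given $\bxi$, the inner function
is fixed, and both it and $F_\eta^{-1}$ take values in $\cS$. Hence
\begin{equation}\label{eq:model}
F_\eta^{-1}=A_{\bxi}\bth^*+\epsilon,\qquad
\E(\epsilon\mid\bxi)=0,\qquad \norm{\epsilon}_{L^2}\le L.
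\end{equation}

\subsection{Estimation}

For i.i.d.\ observations $(\bxi_i,\eta_i)$, $i=1,\dots,n$, the empirical risk is
\begin{equation}\label{eq:risk}
M_n(\bth)=\frac1n\sum_{i=1}^n d_{\mathcal W}^2\bigl(\eta_i,\Gamma_{\bth}(\bxi_i)\bigr)
=\frac1n\sum_{i=1}^n\norm{\epsilon_i-A_{\bxi_i}(\bth-\bth^*)}_{L^2}^2 .
\end{equation}
Given a deterministic sequence $e_n\searrow0$, let $\hat{\bth}\in\Theta$ be any
estimator with
\begin{equation}\label{eq:est}
M_n(\hat{\bth})-\inf_{\bth\in\Theta}M_n(\bth)=\OP(e_n).
\end{equation}

\section{Statistical Analysis}\label{sec:theory}

The error is measured in the predictive semi-norm, given by
\[
\ip{\bm f}{\bm g}_P=\E\ip{A_{\bxi}\bm f}{A_{\bxi}\bm g}_{L^2},\qquad
\norm{\bm f}_P^2=\ip{\bm f}{\bm f}_P .
\]
Our only hypothesis beyond the model is Assumption~4 of \citet{chen2026}. In
particular, the predictors may be dependent, and the conditions of their separate
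identifiability theorem are not needed.

\begin{assumption}[Continuity]\label{asm}
For some $\Lambda>0$, the inequality
$\norm{A_{\bxi}\bm f}_{L^2}\le\Lambda\norm{\bm f}_P$ holds whenever
$(\bxi,\eta)\in\operatorname{supp}(P)$ and $\bm f$ belongs to
$\Theta-\Theta=\{\bth-\bth':\bth,\bth'\in\Theta\}$.
\end{assumption}

Identify a tuple $\bm f$ with the function $(\bxi,u)\mapsto(A_{\bxi}\bm f)(u)$.
Then $\norm{\cdot}_P$ is the norm of the separable Hilbert space
$L^2(P_{\bxi}\otimes\mathrm du)$, where $P_{\bxi}$ is the law of $\bxi$. Let $H$ be
the closed linear span of $\Theta-\Theta$ in this space. The first lemma extends
the assumption to all of $H$.

\begin{lemma}[Bounded Design]\label{lem:op}
Under Assumption~\ref{asm}, almost surely $A_{\bxi}$ extends from $\Theta-\Theta$
to a linear operator $H\to L^2(0,1)$ of norm at most $\Lambda$. Moreover,
$\E(A_{\bxi}^\top A_{\bxi}g)=g$ for every $g\in H$.
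\end{lemma}

The second lemma is all that we need to know about the size of $\Theta$.

\begin{lemma}[Linear Approximation]\label{lem:approx}
For every integer $K\ge1$ there is a nonrandom subspace $V\subset H$ of dimension
at most $(p+1)K$ such that every element of $\Theta-\Theta$ lies within distance
$2L/\sqrt K$ of $V$.
\end{lemma}

A sample of size $n$ controls the empirical norm on $V$ even when $K$ is a small
constant multiple of $n$. This leads to the main result.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{asm} holds, and let $n,K\ge1$ be integers. With
probability at least $1-17(p+1)\Lambda^2K/n$,
\begin{equation}\label{eq:main}
\norm{\bth-\bth^*}_P^2\le4\{M_n(\bth)-M_n(\bth^*)\}+\frac{32L^2}{K}
\qquad\text{for all }\bth\in\Theta .
\end{equation}
Consequently, every estimator satisfying \eqref{eq:est} obeys
\[
\norm{\hat{\bth}-\bth^*}_P=\OP(e_n^{1/2}+n^{-1/2}).
\]
\end{theorem}

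Since $n^{-1/2}\le n^{-1/3}$, this contains Theorem~2 of \citet{chen2026}. The next
statement, which is not used in the proof of Theorem~\ref{thm}, shows that the
exponent $1/2$ is the best possible.

\begin{proposition}[Lower Bound]\label{prop}
Let $\cS=[0,1]$. There is an absolute constant $c>0$ such that, for all $n$ and
$p$, every estimator $\tilde{\bth}$ satisfies
$\mathbb P(\norm{\tilde{\bth}-\bth^*}_P\ge cn^{-1/2})\ge1/6$ in some instance of
the model for which Assumption~\ref{asm} holds with $\Lambda=1$.
\end{proposition}

\begin{remark}
\citet[Remark~4]{chen2026} regard the cube-root rate as intrinsic to the class of
monotone maps. Theorem~\ref{thm} shows that under their assumption it is not.
This is consistent with \citet{gp2022b}, who raise the possibility of a root-$n$
rate for a single map and exclude it by a minimax argument. Their lower bound
uses point-mass predictors $\xi_1=\delta_X$, where $X$ has a density, and such
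predictors violate Assumption~\ref{asm}. Indeed, let $x$ be a point of the support
of $X$ in the interior of $\cS$, and let $f$ be the tent function centered at $x$
with slopes $\pm1/2$ and small half-width $r$. Then $f$ is a difference of two
maps in $\cT$, whereas $\E f(X)^2/f(x)^2\le\mathbb P(|X-x|\le r)\to0$ as $r\to0$.
The upper bound of \citet{gp2022a} does not impose Assumption~\ref{asm}, so
Theorem~\ref{thm} does not supersede it.
\end{remark}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{S1\quad Proof of Lemma~\ref{lem:op}}

The set $\Theta$ is convex. Indeed, for $t\in[0,1]$ the function
$t\alpha_jT_j+(1-t)\alpha_j'T_j'$ equals $t\alpha_j+(1-t)\alpha_j'$ times a convex
combination of $T_j$ and $T_j'$, and both $\Delta^p$ and $\cT$ are convex. Hence
$\Theta-\Theta$ is convex and symmetric, so its linear span consists of the
positive multiples of its elements.

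The inequality in Assumption~\ref{asm} is homogeneous and therefore holds on this
span. Thus, on the probability-one event $(\bxi,\eta)\in\operatorname{supp}(P)$,
the map $A_{\bxi}$ vanishes on elements of the span with semi-norm zero, and it
extends by continuity to $H$ with norm at most $\Lambda$. For $g\in H$, the
element $A_{\bxi}g$ is measurable as a pointwise limit of measurable elements.
Since $H$ is separable, $A_{\bxi}^\top y$ is then measurable for any random
$y\in L^2(0,1)$.

Finally, $\E\ip{A_{\bxi}f}{A_{\bxi}g}_{L^2}=\ip fg_P$ holds on the span by
definition, and on $H$ by dominated convergence. This says that
$\E(A_{\bxi}^\top A_{\bxi}g)=g$. \qed

\subsection*{S2\quad Proof of Lemma~\ref{lem:approx}}

For each $j$ the measure $\E\xi_j$ has no atoms, so we can partition $\cS$ into
intervals $I_{j1},\dots,I_{jK}$ of $\E\xi_j$-mass $1/K$. Let $W$ be the space of
tuples whose $j$th component is constant on each $I_{jk}$. Its dimension is at
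most $(p+1)K$.

Given $\bth=(\alpha_jT_j)_j\in\Theta$, define $\bm w\in W$ by
$w_j=\inf_{I_{jk}}\theta_j$ on $I_{jk}$, and put
$o_{jk}=\sup_{I_{jk}}\theta_j-\inf_{I_{jk}}\theta_j$. Monotonicity gives
$\sum_ko_{jk}\le\alpha_jL$. By the triangle inequality,
\[
\norm{\bth-\bm w}_P\le\sum_{j=0}^p\norm{\theta_j-w_j}_{L^2(\E\xi_j)}
\le\sum_{j=0}^p\Bigl(\frac1K\sum_{k=1}^Ko_{jk}^2\Bigr)^{1/2}
\le\sum_{j=0}^p\frac{\alpha_jL}{\sqrt K}=\frac L{\sqrt K}.
\]
So every element of $\Theta-\Theta$ is within $2L/\sqrt K$ of $W$. Take $V$ to be
the image of $W$ under the orthogonal projection onto $H$. This projection fixes
$\Theta-\Theta$ and increases neither distances nor dimension. \qed

\subsection*{S3\quad Proof of Theorem~\ref{thm}}

Write $A_i=A_{\bxi_i}$ for the operators of Lemma~\ref{lem:op}, and let $(\phi_k)$
be an orthonormal basis of the space $V$ of Lemma~\ref{lem:approx}. Define
\[
Z=\frac1n\sum_{i=1}^nA_i^\top\epsilon_i,\qquad
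G=\frac1n\sum_{i=1}^nA_i^\top A_i,\qquad
\kappa^2=\sum_k\norm{G\phi_k-\phi_k}_P^2 .
\]

\emph{Step 1: two variance bounds.}
The average $\bar X$ of $n$ i.i.d.\ bounded random elements of $H$ satisfies
$\E\norm{\bar X-\E X_1}_P^2\le\E\norm{X_1}_P^2/n$, because the cross terms vanish.
By \eqref{eq:model}, $A_i^\top\epsilon_i$ has mean zero and norm at most
$\Lambda L$. By Lemma~\ref{lem:op}, $A_i^\top A_i\phi_k$ has mean $\phi_k$, and
$\E\norm{A_i^\top A_i\phi_k}_P^2\le\Lambda^2\E\norm{A_i\phi_k}_{L^2}^2=\Lambda^2$.
Therefore
\[
\E\norm Z_P^2\le\frac{\Lambda^2L^2}n,\qquad
\E\kappa^2\le\frac{(p+1)K\Lambda^2}n .
\]
By Markov's inequality, outside an event of probability at most
$\{1+16(p+1)\}\Lambda^2K/n\le17(p+1)\Lambda^2K/n$ we have
\begin{equation}\label{eq:good}
\norm Z_P^2\le L^2/K\qquad\text{and}\qquad\kappa\le1/4 .
\end{equation}

\emph{Step 2: \eqref{eq:good} implies \eqref{eq:main}.}
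Let $\bth\in\Theta$ and $h=\bth-\bth^*$, and let $g$ be the orthogonal projection
of $h$ onto $V$. Orthogonality and Lemma~\ref{lem:approx} give
\[
\norm g_P^2\ge\norm h_P^2-4L^2/K,\qquad
\norm{2h-g}_P^2=4\norm h_P^2-3\norm g_P^2\le4\norm h_P^2 .
\]
Expanding $g$ in the basis $(\phi_k)$ and applying the Cauchy--Schwarz inequality
gives $\norm{Gg-g}_P\le\kappa\norm g_P\le\norm h_P/4$. Since $G$ is self-adjoint and
$\ip{h-g}{G(h-g)}_P\ge0$,
\[
\ip h{Gh}_P\ge\ip{2h-g}{Gg}_P=\norm g_P^2+\ip{2h-g}{Gg-g}_P
\ge\frac12\norm h_P^2-\frac{4L^2}K .
\]
Now expand the square in \eqref{eq:risk} and use
$2\ip Zh_P\le\frac14\norm h_P^2+4\norm Z_P^2$:
\[
M_n(\bth)-M_n(\bth^*)=\ip h{Gh}_P-2\ip Zh_P\ge\frac14\norm h_P^2-\frac{8L^2}K .
\]
This is \eqref{eq:main}.

\emph{Step 3: the rate.}
Fix $\gamma>0$ and take $K=\lceil\gamma n\rceil$. By \eqref{eq:main}, outside an
event of probability at most $17(p+1)\Lambda^2(\gamma+1/n)$,
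\[
\norm{\hat{\bth}-\bth^*}_P^2\le
4\Bigl\{M_n(\hat{\bth})-\inf_{\bth\in\Theta}M_n(\bth)\Bigr\}+\frac{32L^2}{\gamma n}.
\]
As $\gamma$ is arbitrary, \eqref{eq:est} gives
$\norm{\hat{\bth}-\bth^*}_P^2=\OP(e_n+n^{-1})$. \qed

\subsection*{S4\quad Proof of Proposition~\ref{prop}}

We use Le Cam's two-point method \citep[Chapter~2]{tsybakov2009}. Let
$\xi_0,\dots,\xi_p$ all equal the uniform distribution, so that
Assumption~\ref{asm} holds with $\Lambda=1$. Put $b(x)=x(1-x)/2$ and
$R_t(x)=x+tb(x)$. For $|t|\le1$ the map $R_t$ lies in $\cT$ and has derivative at
least $1/2$. Fix any weights, let $\tau\in\{-1,1\}$ be a random sign with mean $t$,
and set
\[
T_0^*=\dots=T_p^*=R_t,\qquad T_\varepsilon=R_\tau\circ R_t^{-1}.
\]
Then $\E T_\varepsilon(x)=x$ and $F_\eta^{-1}=R_\tau$, so the data amount to $n$
independent signs.

Consider $t=0$ and $t=n^{-1/2}$. The two true parameters are at distance
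$2cn^{-1/2}$, where $c=\norm b_{L^2}/2$. The $\chi^2$-divergence of the second law
of the data from the first is $(1+1/n)^n-1\le e-1$, so their total variation
distance is at most $\frac12\sqrt{e-1}<2/3$. The two events on which $\tilde{\bth}$
is at distance less than $cn^{-1/2}$ from the respective parameter are disjoint.
Their probabilities under the respective laws thus sum to at most $5/3$, and one
of them is at most $5/6$. \qed

\end{document}
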